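# The complexity of structured convex minimization on arbitrary convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing techniques minimize a function $\max_{u\in Q_2}\{\langle Ax,u\rangle-\phi(u)\}$ over a set $Q_1$ with $\mathcal O(1/\epsilon)$ products by $A$ and $A^*$. The hidden constant depends on the geometry of the two sets. We determine how many products a deterministic method needs when these sets are arbitrary and all other computations are free. For $n$ variables and a relative accuracy $1/\kappa$ below an absolute constant, the worst-case number is $\min\{n,(n\kappa)^{2/3}\}$, up to powers of $\ln n$. The upper bound holds whatever the dimension of $Q_2$. The lower bound uses a polytope $Q_2$ of dimension $\mathcal O(n^3)$.

We also consider the minimization, over an arbitrary convex set, of the largest eigenvalue in a Euclidean Jordan algebra of rank $r$. In the same sense, its complexity is $\min\{\ln r,n^{2/3}\}$ at a fixed small accuracy. It is $\min\{\kappa^2,(n\kappa^2)^{1/3},n\}$ for symmetric matrices whose order lies between $n+1$ and a fixed power of $n$.

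## 1 Introduction

Structural optimization rests on the observation that a method can be faster than black-box lower bounds predict if it uses a description of the objective function. The smoothing techniques of Nesterov [Nes05] are the standard example. They apply to objectives given by a maximum over a bilinear expression, and they use the corresponding linear operator only through its products with vectors. They were adapted to symmetric matrices in [Nes07], and to Euclidean Jordan algebras by Baes [Bae06].

Each of these results requires a good prox-function for the sets involved. Later advances also concern particular sets. Sherman [She17] and Jambulapati and Tian [JT23] have treated the cube, using additional access to absolute values of the data. For games between a simplex and a simplex or a Euclidean ball, Karmarkar, O'Carroll and Sidford [KOS25, KOS26] have reduced the number of products to about $\epsilon^{-2/3}$. This matches a lower bound of Kornowski and Shamir [KS24]; see [WF26] for randomized methods. For two Euclidean balls, the order $1/\epsilon$ cannot be improved [Nem92, OX21].

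These results do not separate the effect of structure from the effect of geometry. What is the structure worth on its own? On a general convex set in $\mathbb R^n$, a black-box method needs a number of subgradients proportional to $n$, even for a fixed relative accuracy [NY83]. In the structured model, $n$ products reveal the whole operator. To our knowledge, no bound smaller than this one was known to hold for all pairs of sets.

We show that the answer, for deterministic methods and up to logarithms, is $n^{2/3}$. We also find the dependence on the accuracy. Thus structure improves on the black-box worst case for every geometry, but it does not make the problem independent of the dimension. Our bounds count products with the operator. We do not claim that the other operations are cheap.

Section 2 describes the model and states the results. Section 3 gathers the facts that we borrow from convex geometry and from the theory of Jordan algebras. The upper bound is proved in Section 4, and the lower bound in Section 5. In Section 6, we turn to the largest eigenvalue problem of [Bae06].

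## 2 Structured non-smooth problems

Let $Q_1\subset\mathbb R^n$ and $Q_2\subset E_2$ be nonempty compact convex sets, where $E_2$ is a finite-dimensional Euclidean space. Let $\phi$ be a continuous convex function on $Q_2$, and let $A:\mathbb R^n\to E_2$ be linear. We consider the problem

$$f^*:=\min_{x\in Q_1}f(x),\qquad f(x):=\max_{u\in Q_2}\{\langle Ax,u\rangle-\phi(u)\}.$$

As no norm is prescribed, we measure $A$ with the sets themselves, in the spirit of [dGJ18]. We assume that

$$|\langle A(x-x'),u-u'\rangle|\le\Lambda\qquad\text{for all }x,x'\in Q_1,\ u,u'\in Q_2. \tag{1}$$

This condition is invariant under affine changes of variables. For a tolerance $\epsilon>0$, we write $\kappa:=\Lambda/\epsilon$.

A *method* knows $Q_1,Q_2,\phi,\Lambda$ and $\epsilon$. It learns about $A$ through *calls*: it selects any pair $(x,u)\in\mathbb R^n\times E_2$ and receives $(Ax,A^*u)$. For every $A$ satisfying (1), it must return $\hat x\in Q_1$ with $f(\hat x)-f^*\le\epsilon$. All methods in this paper are deterministic, and their computations between calls are exact and unrestricted.

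We denote by $N(n,\kappa)$ the number of calls needed by the best method, in the worst case over the known data. The letters $C$ and $c$ stand for positive absolute constants, which may change from line to line.

**Theorem 2.1**

1. *For all $n\ge2$ and $\kappa\ge1$,*
$$N(n,\kappa)\le\min\{n,\ C(n\kappa\ln n)^{2/3}\}.$$
2. *For all $n,\kappa\ge C$,*
$$N(n,\kappa)\ge c\min\left\{\frac{n}{\ln^2n},\ \frac{(n\kappa)^{2/3}}{\ln^{1/3}n}\right\}.$$
*This lower bound holds with two centrally symmetric polytopes, a linear function $\phi$, and $\dim E_2\le Cn^3$.*

Now let $\mathcal J$ be a Euclidean Jordan algebra of rank $r\ge2$. We write $\lambda_1$ for the largest eigenvalue and $\|\cdot\|_\infty$ for the largest absolute value of an eigenvalue. Consider $f(x):=\lambda_1(Ax-b)$, where $b\in\mathcal J$ is known and

$$\|A(x-x')\|_\infty\le\Lambda\qquad\text{for all }x,x'\in Q_1. \tag{2}$$

Let $N_{\mathcal J}(n,\kappa)$ be the corresponding complexity, in the worst case over $Q_1$ and $b$. The smoothing scheme of [Bae06], used with the Euclidean norm given by John's ellipsoid, needs $\mathcal O(\kappa\sqrt{n\ln r})$ calls.

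**Theorem 2.2**

1. *For all $n\ge2$ and $\kappa\ge1$,*
$$N_{\mathcal J}(n,\kappa)\le C\min\{n,\ \kappa^2\ln r,\ (n\kappa^2\ln^2r)^{1/3},\ (n\kappa\ln n)^{2/3}\}.$$
2. *For all $n,\kappa,r\ge C$,*
$$N_{\mathcal J}(n,\kappa)\ge c\min\left\{\frac{n}{\ln^2n},\ \frac{(n\kappa)^{2/3}}{\ln^{1/3}n},\ \frac{\ln r}{\ln\ln r}\right\}.$$
3. *Suppose that $\mathcal J$ is a spin algebra of dimension at least $n+1$, or the algebra of real symmetric matrices of order at least $n+1$. For all $n,\kappa\ge C$,*
$$N_{\mathcal J}(n,\kappa)\ge c\min\left\{\frac n{\ln n},\ \kappa^2,\ \Big(\frac{n\kappa^2}{\ln n}\Big)^{1/3}\right\}.$$

Up to powers of $\ln n$, items 1 and 2 agree for every algebra when $\kappa$ is a large constant. Items 1 and 3 agree for every $\kappa\ge C$ when $r$ is polynomial in $n$. We do not know whether the exponent $2/3$ in Theorem 2.1 remains optimal for randomized methods, or under the restriction $\dim E_2=\mathcal O(n)$.

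## 3 Convex geometry and Euclidean Jordan algebras

We denote the Euclidean norm by $|\cdot|$, and a standard Gaussian vector of $\mathbb R^n$ by $\gamma$. The *Gaussian width* of a compact set $K$ is $w(K):=\mathbb E\max_{x\in K}\langle\gamma,x\rangle$.

**Theorem 3.1** *Let $\|\cdot\|$ be a norm on $\mathbb R^n$, $n\ge2$, with dual norm $\|\cdot\|_*$. There are linear coordinates in which $\mathbb E\|\gamma\|=1$ and $\mathbb E\|\gamma\|_*\le Cn\ln n$. In these coordinates, for each $1\le k\le n$, there is a subspace $F$ of dimension $k$ such that*

$$|s|\le\frac C{\sqrt k}\,\|s\|_*\qquad\text{for every }s\perp F.$$

The first assertion combines theorems of Figiel and Tomczak-Jaegermann [FT79] and of Pisier. The second is Milman's low $M^*$-estimate, in the form given in [PT86]. See Chapters 2, 3 and 5 of [Pis89]. ■

**Theorem 3.2** *For a nonempty compact convex set $K\subset\mathbb R^n$, let*

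$$W(K):=(2\pi)^{-n/2}\int_{\mathbb R^n}\exp\big(-\tfrac12\operatorname{dist}(x,K)^2\big)\,dx.$$

*Then $1\le W(K)\le\exp w(K)$.*

This is the Wills functional. The first inequality follows by comparing $K$ with one of its points. The second is proved in [McM91] and [Vit96]. ■

**Theorem 3.3** *Under a log-concave probability density, every half-space containing the barycenter has probability at least $\exp(-1)$.*

This form of Grünbaum's inequality can be found in [LV07]. ■

**Theorem 3.4** *Consider an $m\times k$ matrix, $k\le m$, with independent centered Gaussian entries of variance $1/m$. For $t>0$, with probability at least $1-2\exp(-mt^2/2)$, all its singular values differ from $1$ by at most $\sqrt{k/m}+t$.*

See Theorem II.13 in [DS01]. ■

**Theorem 3.5** *Let $B\subset\mathbb R^n$ be a centrally symmetric convex body. There are linear coordinates in which $B$ lies in the Euclidean unit ball and $I=\sum_j\alpha_jz_jz_j^T$, with $z_j\in B$, $\alpha_j>0$ and $\sum_j\alpha_j=n$.*

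This is John's theorem [Joh48]. ■

For Jordan algebras, we refer to [FK94]. The unit of $\mathcal J$ is $e$, and the scalar product is $\langle u,v\rangle:=\operatorname{tr}(uv)$. We write $u\preceq v$ when $v-u$ is a square. The function $\lambda_1$ is the support function of $\Delta:=\{u\succeq0:\operatorname{tr}u=1\}$. Its smooth approximation

$$\Phi(S):=\ln\operatorname{tr}\exp S$$

is convex. It satisfies $\Phi'(S)\in\Delta$, $\Phi(S+te)=\Phi(S)+t$ and $\lambda_1\le\Phi\le\lambda_1+\ln r$.

Proposition 4.1 of [Bae06] bounds the second derivative of $\operatorname{tr}(S^k)$ in the direction $h$ by $k(k-1)\langle|S|^{k-2},h^2\rangle$. Summing the exponential series for $S\succeq0$, and then translating along $e$, we get

$$\langle\Phi''(S)h,h\rangle\le\langle\Phi'(S),h^2\rangle\qquad\text{for all }S,h\in\mathcal J. \tag{3}$$

**Lemma 3.1** *If $\|h\|_\infty\le1$, then $\Phi(S+h)\le\Phi(S)+\langle\Phi'(S),h+h^2\rangle$.*

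**Proof**
Let $\mu(t):=\langle\Phi'(S+th),h^2\rangle$. We apply the Cauchy–Schwarz inequality to the Hessian, and then (3) to $h$ and to $h^2$. Since $h^4\preceq h^2$, we obtain

$$\mu'(t)=\langle\Phi''(S+th)h,h^2\rangle\le\mu(t).$$

By (3), the remainder in the first-order Taylor formula is therefore at most $\mu(0)\int_0^1(1-t)\exp(t)\,dt\le\mu(0)$. ■

## 4 An upper bound for all convex sets

At the cost of one call, we may translate $Q_1$ so that it contains the origin. Restricting $A$ to the span of $Q_1$, we may also assume that $Q_1$ has a nonempty interior. Let $\|\cdot\|$ be the norm with unit ball $Q_1-Q_1$. We use the coordinates and the subspace $F$ of Theorem 3.1, so that $w(Q_1)\le Cn\ln n$.

We fix $u_0\in Q_2$, and we spend $k$ calls to learn $A^*u_0$ and the restriction of $A$ to $F$. One further call then reveals $f$ on a whole translate of $F$. Minimizing along $F$ produces an equivalent problem with a small Euclidean Lipschitz constant.

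**Proposition 4.1** *There is a convex function $g:\mathbb R^n\to\mathbb R$, with $g\le f$ on $Q_1$, that has the following property. For every $y\in\mathbb R^n$, two calls suffice to compute:*

- *the value $g(y)$;*
- *a point $x\in Q_1$ with $f(x)\le g(y)$;*
- *a subgradient $p$ of $g$ at $y$ with $|p|\le G:=C\Lambda/\sqrt k$.*

**Proof**
For $x\in Q_1$ and $y\in\mathbb R^n$, let

$$\Gamma(x,y):=\max_{u\in Q_2}\{\langle Ay,u-u_0\rangle-\phi(u)\}+\langle Ax,u_0\rangle+2\Lambda\|x-y\|.$$

We have $\Gamma(x,x)=f(x)$. By (1), we also have $\Gamma(x,y)\ge f(x)+\Lambda\|x-y\|$. Hence the minimum in

$$g(y):=\min_{x\in Q_1,\ z\in F}\Gamma(x,y+z)$$

is attained, every minimizer satisfies $f(x)\le g(y)$, and $g\le f$ on $Q_1$. This minimization problem is completely known once we have $Ay$.

Write $2\Lambda\|h\|=\max\{\langle s,h\rangle:\|s\|_*\le2\Lambda\}$. The pair $(u,s)$ ranges over a compact convex set, so that the minimax theorem applies. It gives

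$$g(y)=\max\Big\{\langle A^*(u-u_0)-s,\,y\rangle-\phi(u)+\min_{x\in Q_1}\langle A^*u_0+s,\,x\rangle\Big\},$$

where the maximum is taken under the constraints

$$u\in Q_2,\qquad\|s\|_*\le2\Lambda,\qquad A^*(u-u_0)-s\perp F.$$

The constraints do not depend on $y$, and so $g$ is convex. They involve $A$ only through its restriction to $F$. We can thus find a maximizer $(u,s)$ without another call.

The second call gives $A^*u$, and hence the subgradient $p:=A^*(u-u_0)-s$. We have $p\perp F$ and $\|p\|_*\le3\Lambda$. The bound on $|p|$ follows from Theorem 3.1. ■

The Euclidean diameter of $Q_1$ may be too large for a subgradient scheme. We use instead a variant of the method of centers of gravity, whose complexity is governed by the width. The width serves as a potential in [BKL20], and black-box methods that benefit from a thin feasible set are studied in [BGMM26, LGD26]. We include a proof of the version that we need.

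For $a>0$, let $y_a(K)$ be the barycenter of the density proportional to $\exp(-8\operatorname{dist}(x,K)^2/a^2)$.

**Lemma 4.1** *Let $K_0\supseteq K_1\supseteq\dots\supseteq K_T$ be nonempty compact convex sets. Suppose that for each $t<T$ there is a unit vector $\theta_t$ with $\langle\theta_t,x-y_a(K_t)\rangle\ge a$ for all $x\in K_{t+1}$. Then $T\le40\,w(K_0)/a$.*

**Proof**
By scaling, we may assume that $a=4$. Fix $t$ and write $\theta:=\theta_t$ and $y:=y_4(K_t)$. Let $\pi$ and $\pi'$ be the Euclidean projections onto $K_t$ and $K_{t+1}$.

The function $V(x):=\frac12\operatorname{dist}(x,K_t)^2$ is convex, and its gradient $x-\pi(x)$ is 1-Lipschitz. Let $x$ be random, with density proportional to $\exp(-V)$. Integrating by parts, we get

$$\mathbb E\langle\theta,x-\pi(x)\rangle^2=\mathbb E\langle V''(x)\theta,\theta\rangle\le1.$$

By Chebyshev's inequality and Theorem 3.3, the two relations

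$$|\langle\theta,x-\pi(x)\rangle|\le3,\qquad\langle\theta,x-y\rangle\le0$$

hold together with probability at least $\exp(-1)-1/9>1/4$. They imply $\langle\theta,\pi(x)-y\rangle\le3$, and therefore $|\pi(x)-\pi'(x)|\ge1$.

Since $\pi'(x)\in K_t$, we always have

$$|x-\pi'(x)|^2\ge|x-\pi(x)|^2+|\pi(x)-\pi'(x)|^2.$$

Consequently,

$$\frac{W(K_{t+1})}{W(K_t)}\le1-\frac{1-\exp(-1/2)}4\le\exp(-1/10).$$

Theorem 3.2 now gives $T\le10\,w(K_0)$. ■

**Algorithm 4.1** *Set $K_0:=Q_1$ and $a:=\epsilon/G$. For $t\ge0$:*

1. *Let $y_t:=y_a(K_t)$.*
2. *Compute $g(y_t)$, $x_t$ and $p_t$ as in Proposition 4.1.*
3. *Let $K_{t+1}:=\{x\in K_t:\langle p_t,x-y_t\rangle\le-\epsilon\}$.*
4. *If $K_{t+1}$ is empty, return a point $x_i$, $i\le t$, for which $g(y_i)$ is smallest.* ■

**Proof of Theorem 2.1, item 1**
Lemma 4.1 applies with $\theta_t:=-p_t/|p_t|$ as long as $K_{t+1}$ is nonempty. Hence the algorithm stops after at most $1+40\,w(Q_1)G/\epsilon$ iterations.

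A minimizer $x^*$ of $f$ is then discarded at some iteration $t$. For this $t$,

$$f^*\ge g(x^*)\ge g(y_t)+\langle p_t,x^*-y_t\rangle>g(y_t)-\epsilon.$$

The returned point is thus an $\epsilon$-solution. The number of calls is at most

$$k+3+\frac{Cn\kappa\ln n}{\sqrt k}.$$

We take $k:=\lceil(n\kappa\ln n)^{2/3}\rceil$ if this number does not exceed $n$. In every case, $n$ calls suffice to determine $A$. ■

## 5 A matching lower bound

We use a resisting oracle built on a bidiagonal operator, as in [Nem92]. The difficulty lies in the choice of the sets. They are known to the method, so they must contain a solution for every operator that the oracle may construct. At the same time, each of these operators must satisfy (1) on the whole of the sets.

### 5.1 The resisting oracle

Fix an integer $T$ and a vector $v_1\in E_2$, and let $\phi(u):=\langle v_1,u\rangle$. Consider a method that makes $T-1$ calls; we add dummy calls if it makes fewer.

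When the method submits its call $(x_t,u_t)$, we select a linear form $\varphi_t$ on $\mathbb R^n$ and a vector $v_{t+1}\in E_2$ such that

$$\varphi_t(x_i)=0,\qquad\langle v_{t+1},u_i\rangle=0\qquad(1\le i\le t). \tag{4}$$

When it returns $\hat x$, we select a last form $\varphi_T$ that vanishes at $x_1,\dots,x_{T-1}$ and $\hat x$. With the conventions $\varphi_0:=0$ and $v_{T+1}:=0$, the operator is

$$Ax:=\sum_{i=1}^T\big(\varphi_i(x)-\varphi_{i-1}(x)\big)v_i=\sum_{i=1}^T\varphi_i(x)(v_i-v_{i+1}). \tag{5}$$

In view of (4),

$$Ax_t=\sum_{i<t}\varphi_i(x_t)(v_i-v_{i+1}),\qquad A^*u_t=\sum_{i\le t}\langle v_i,u_t\rangle(\varphi_i-\varphi_{i-1}).$$

These answers involve only objects that are already selected. Hence, however the selections are made, the method applied to the final operator $A$ produces the same calls and the same output $\hat x$.

We can write $Ax-v_1=\sum_iz_i(x)v_i$, where

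$$z_1(x):=\varphi_1(x)-1,\qquad z_i(x):=\varphi_i(x)-\varphi_{i-1}(x)\quad(i\ge2).$$

For $1\le j\le T$, we then have

$$z_1(x)+\dots+z_j(x)=\varphi_j(x)-1,\qquad\text{and}\qquad\varphi_T(\hat x)=0. \tag{6}$$

### 5.2 Two random constructions

The first lemma provides a family of vectors that cannot be spoiled by projecting out half of the dimensions: one of them always stays almost orthogonal to all the others. The union bound over a net of operators goes back to Gluskin [Glu81].

**Lemma 5.1** *For every $d\ge C$, there are $K:=d^3$ vectors $\xi_1,\dots,\xi_K\in\mathbb R^d$ with the following property. For every subspace $F$ of dimension at most $d/2$, there are an index $j$ and a linear form $\psi$ that vanishes on $F$ and satisfies*

$$\psi(\xi_j)=1,\qquad|\psi(\xi_l)|\le\eta:=25\sqrt{\frac{\ln d}d}\quad\text{for all }l\ne j.$$

**Proof**
Draw the $\xi_j$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. Fix an orthogonal projector $\Pi$ of rank at least $d/2$. Let

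$$U:=\{j:\langle\Pi\xi_j,\xi_j\rangle\ge1/4\},\qquad\tau:=4\sqrt{\ln d/d}.$$

We say that $j\in U$ is *good* if $|\langle\Pi\xi_j,\xi_l\rangle|\le\tau$ for all $l\ne j$.

The variable $\langle\Pi\xi_j,\xi_j\rangle$ lies in $[0,1]$ and has mean at least $1/2$. Each index thus belongs to $U$ with probability at least $1/3$. By Hoeffding's inequality, $U$ has fewer than $K/4$ elements with probability at most $\exp(-K/72)$.

Suppose that $U$ has at least $K/4$ elements, none of which is good. For each $j\in U$, choose $\omega(j)\ne j$ such that

$$|\langle\xi_j,\Pi\xi_{\omega(j)}\rangle|>\tau. \tag{7}$$

Consider the graph with edges $\{j,\omega(j)\}$. None of its subgraphs has more edges than vertices. Each subgraph therefore has a vertex of degree at most two, and the graph can be colored with three colors. It follows that there is a set $S\subseteq U$ of $q:=\lceil K/12\rceil$ indices with $\omega(S)\cap S=\emptyset$.

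Now fix a set $S$ of $q$ indices and a map $\omega$ from $S$ to its complement. Conditionally on the vectors indexed outside $S$, the events (7) for $j\in S$ are independent. Each has probability at most $2\exp(-d\tau^2/2)=2d^{-8}$. There are at most $K^{2q}$ pairs $(S,\omega)$. Hence the probability that no index is good is at most

$$\exp(-K/72)+(2d^{-2})^q\le2\exp(-d^3/72).$$

By a volume argument, the projectors of rank at least $d/2$ contain a $(1/d)$-net for the operator norm with at most $(3d)^{d^2}$ elements. For large $d$, we can therefore fix the vectors so that every projector of the net has a good index.

Finally, let $\Pi$ be the projector onto $F^\perp$, and let $j$ be good for a nearest element of the net. Then $\langle\Pi\xi_j,\xi_j\rangle\ge1/5$, and $|\langle\Pi\xi_j,\xi_l\rangle|\le\eta/5$ for $l\neq j$. We take $\psi:=\langle\Pi\xi_j,\cdot\rangle/\langle\Pi\xi_j,\xi_j\rangle$. ■

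The second lemma provides the vectors $v_i$. For $0\le j\le T$, let $\mathbf 1_j\in\mathbb R^T$ be the vector whose first $j$ components equal one and whose other components vanish.

**Lemma 5.2** *Let $m\ge3$ and $T\ge1$ satisfy $\delta:=30\sqrt{T\ln m/m}\le1/2$. There are a family $P$ of $m^T$ points of $\mathbb R^m$ and a selection rule with the following properties.*

*The rule receives subspaces $F_1,\dots,F_T$ of dimension at most $T$, one at a time. After receiving $F_i$, it selects $v_i\perp F_i$. The resulting map $V:q\mapsto(\langle v_i,q\rangle)_{i\le T}$ satisfies:*

1. *its $T$ singular values lie in $[1/2,3/2]$;*
2. *for every $q\in P$, there is $j\in\{0,\dots,T\}$ with $|Vq-\mathbf 1_j|\le\delta\sqrt T$;*
3. *for every $j\in\{0,\dots,T\}$, this inequality holds for some $q\in P$.*

**Proof**
Consider a rooted tree of depth $T$ in which every internal node has $m$ children. To each node other than the root, attach an independent centered Gaussian vector with covariance $I/m$. Let $\beta:=\delta/6$. We claim that the following two conditions hold together with positive probability.

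- For every internal node, the matrix formed by the vectors of its children has norm at most $3$.
- For every two paths from the root to a leaf, the matrix formed by the vectors on their union has its singular values in $[1-\beta,1+\beta]$.

Indeed, we apply Theorem 3.4 with $t=1$ and with $t=3\sqrt{T\ln m/m}$, respectively. As $m\ge3600\,T\ln m$, the probability of failure is at most

$$2m^T\exp(-m/2)+2m^{2T}m^{-9T/2}<1.$$

We fix such vectors. The family $P$ consists of their sums along the paths from the root to a leaf.

The rule descends the tree, guided by a matrix exponential potential as in [WX08]. At step $i$, it chooses a child of the current node, with vector $\zeta_i$. It sets $y_i:=\Pi_i\zeta_i$ and $v_i:=\zeta_i-y_i$, where $\Pi_i$ is the orthogonal projector onto $F_i$.

Let us describe this choice. Put $\tau:=18T/m$ and $S_i:=\sum_{l\le i}y_ly_l^T$. The projections $y$ of the vectors of the $m$ children satisfy $\sum yy^T\preceq9\Pi_i$. Taking traces, we see that at least half of them satisfy $|y|^2\le\tau$. The average of $yy^T$ over these children is at most $(\tau/T)I$. For each of them, $\exp(yy^T/\tau)\preceq I+2yy^T/\tau$. By the Golden–Thompson inequality, we can thus choose a child for which

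$$\operatorname{tr}\exp(S_i/\tau)\le(1+2/T)\operatorname{tr}\exp(S_{i-1}/\tau).$$

Let $Z$ and $Y$ be the matrices with columns $\zeta_i$ and $y_i$, so that $V=Z^T-Y^T$. After $T$ steps, the operator norm of $Y$ satisfies

$$\|Y\|^2=\lambda_1(S_T)\le\tau(\ln m+2)\le(3\beta/2)^2.$$

This proves item 1.

Let $q\in P$, and suppose that its path shares exactly $j$ edges with the selected one. The Gram matrix of the vectors on the union of these paths differs from the identity by at most $3\beta$ in operator norm. Hence $|Z^Tq-\mathbf 1_j|\le3\beta\sqrt T$. Moreover $|q|\le2\sqrt T$, so that $|Y^Tq|\le3\beta\sqrt T$. Items 2 and 3 follow, since every value of $j$ occurs. ■

### 5.3 The difficult instance

**Proposition 5.1** *Let $T$ be an integer with $C\le T\le cn/\ln^2n$. There are centrally symmetric polytopes $Q_1\subset\mathbb R^n$ and $Q_2\subset\mathbb R^m$, a linear function $\phi$, and a number*

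$$\rho\le2+C\,\frac{T^{3/2}\sqrt{\ln n}}n$$

*with the following property. For every method that makes fewer than $T$ calls, there is an operator $A$ such that*

$$|\langle Ax,u\rangle|\le\tfrac43\rho\quad\text{on }Q_1\times Q_2,\qquad f(\hat x)-f^*\ge\tfrac13.$$

*Here $m\le CT^3\ln T$, and $Q_2$ has at most $2m^T$ vertices.*

**Proof**
*The set $Q_1$.* Let $d:=4T$, $k:=\lfloor n/d\rfloor$ and $s:=\lceil T/k\rceil$. Then $s\le T$ and $s\le1+8T^2/n$. Take the vectors $\xi_j$ and the number $\eta$ of Lemma 5.1.

Let $Q\subset\mathbb R^d$ be the convex hull of all sums $\sum_{j\in S}\pm\xi_j$, where $S$ has at most $s$ elements. We set $Q_1:=Q^k\times\{0\}\subset\mathbb R^n$ and $\rho:=1+s\eta$. The announced bound on $\rho$ follows.

*The forms $\varphi_t$.* The form $\varphi_t$ will depend only on block number $\lceil t/s\rceil$. We apply Lemma 5.1 to the subspace spanned by:

- the components in this block of the at most $T$ points where $\varphi_t$ must vanish;
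- the vectors $\xi_{j_i}$ selected at the earlier steps $i$ of the same block.

Its dimension is at most $T+s\le d/2$. We obtain an index $j_t$ and a form $\psi_t$. The indices selected within one block are necessarily distinct. We then draw an independent uniform sign $\sigma_t$, and let $\varphi_t$ act as $\sigma_t\psi_t$ on this block. For every outcome of the signs,

$$|\varphi_t(x)|\le1+s\eta=\rho\qquad\text{for all }x\in Q_1. \tag{8}$$

*The set $Q_2$ and the vectors $v_t$.* Choose $m\le CT^3\ln T$ such that $\delta T\le1/6$ in Lemma 5.2. Let $Q_2:=\operatorname{conv}(P\cup-P)$. We select $v_t$ by the rule of that lemma, with $F_t:=\operatorname{span}\{u_1,\dots,u_{t-1}\}$. In particular, $v_1$ and $\phi$ do not depend on the method.

For each $q\in P$, we have $Vq=\mathbf 1_j+\nu$ with $\sum_i|\nu_i|\le1/6$. By (5) and (8),

$$|\langle Ax,q\rangle|\le|\varphi_j(x)|+\tfrac16\cdot2\rho\le\tfrac43\rho\qquad(x\in Q_1).$$

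Now let $M(x):=\max_{1\le j\le T}|\varphi_j(x)-1|$. Since $|z_i(x)|\le2M(x)$, relation (6) and items 2 and 3 of Lemma 5.2 give

$$\tfrac23M(x)\le f(x)\le\tfrac43M(x).$$

As $\varphi_T(\hat x)=0$, we get $f(\hat x)\ge2/3$.

*A good feasible point.* Define $x^\circ\in Q_1$ by placing in each block the sum of the vectors $\sigma_t\xi_{j_t}$ selected for it. The form $\psi_t$ vanishes at the vectors selected earlier in its block. Therefore

$$\varphi_t(x^\circ)-1=\sum_l\sigma_l\,\sigma_t\psi_t(\xi_{j_l}),$$

where $l$ runs over the later steps of the same block.

The index $j_l$ is determined before $\sigma_l$ is drawn. The right-hand side is thus a sum of at most $s$ martingale differences, each bounded by $\eta$. By the Azuma–Hoeffding inequality,

$$\mathbb P\{M(x^\circ)>1/4\}\le2T\exp\Big(-\frac1{32s\eta^2}\Big)=2T\exp\Big(-\frac T{5000\,s\ln(4T)}\Big).$$

Our assumptions on $T$, with suitable constants, ensure that $s\le T/(5000\ln^2(4T))$. This probability is then at most $1/2$. Hence there is an outcome of the signs for which $f^*\le f(x^\circ)\le1/3$. The corresponding operator (5) has the required properties. ■

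**Proof of Theorem 2.1, item 2**
The operators of Proposition 5.1 satisfy (1) with $\Lambda:=6\rho$. If $\kappa>18\rho$, then $\epsilon<1/3$, and at least $T$ calls are necessary. Take

$$T:=\Big\lfloor c\min\big\{n/\ln^2n,\ (n\kappa)^{2/3}/\ln^{1/3}n\big\}\Big\rfloor.$$

If $c$ is small enough, and $n$ and $\kappa$ are large enough, then Proposition 5.1 applies and $18\rho<\kappa$. Finally, $m\le CT^3\ln T\le Cn^3$. ■

## 6 Largest eigenvalue problem

We now let $f(x):=\lambda_1(Ax-b)$, under assumption (2).

The bound $(n\kappa^2\ln^2r)^{1/3}$ combines the smooth function $\Phi$ with two known ideas. The first is to learn the operator along the directions where a model of it is tested, as in [KOS25, KOS26]. For the diagonal algebra and a Euclidean ball, the exponent $2/3$ of the accuracy is due to [KOS26]. The second idea is to penalize squared prediction errors, as in [SL14].

As in Section 4, we may assume that $Q_1$ contains the origin and has a nonempty interior. This time, we use the coordinates of Theorem 3.5 for $B:=Q_1-Q_1$. For every orthonormal basis $(h_i)$, bilinearity of the Jordan product gives

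$$\sum_i(Ah_i)^2=\sum_j\alpha_j(Az_j)^2\preceq n\Lambda^2e. \tag{9}$$

The same upper bound therefore holds for every orthonormal family.

The following scheme tests a level $\ell$. It depends on an integer $N\ge1$, and we set $a:=N^{-1/2}$ and $\theta:=1/(2a\Lambda\sqrt n)$. We write $Y(x):=\theta(Ax-b-\ell e)$.

**Algorithm 6.1** *Start with $K:=Q_1$, $S:=0$ and $F:=\{0\}$. Repeat the following steps until $K$ is empty or Step 5 has been performed $N$ times.*

1. *Let $y$ be the point of $K$ of least Euclidean norm, and let $\bar u:=\Phi'(S)$. Make the call $(y,\bar u)$. Put $D:=\{x\in Q_1:|x-y|\le a\}$.*
2. *With $\Pi$ the orthogonal projector onto $F^\perp$, define*
$$Z(x):=\theta A\Pi(x-y),\qquad\hat Y(x):=Y(x)-Z(x)+\langle\bar u,Z(x)\rangle e.$$
*Find a minimizer $x$ of $\Phi(S+\hat Y(\cdot))$ on $D$. Let $u:=\Phi'(S+\hat Y(x))$, and make the call $(x,u)$.*
3. *Find a minimizer $x'$ of $\langle u,Y(\cdot)\rangle$ on $D$, and make the call $(x',0)$.*
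4. *If $\langle u,Y(x')\rangle>0$, intersect $K$ with the set $\{\langle u,Y(\cdot)\rangle\le0\}$.*
5. *Otherwise, record $x$ and replace $S$ by*
$$S+\tfrac14Y(x)-\tfrac12\big(Z(x)^2+Z(x')^2\big).$$
*Then enlarge $F$ by the vectors $x-y$ and $x'-y$.* ■

The restriction of $A$ to $F$ is always known. Hence the affine map $\hat Y$ is known after Step 1, and all the steps can be carried out.

**Proposition 6.1** *Algorithm 6.1 makes at most $6N+3$ calls. If it ends with $K=\emptyset$, then $f^*>\ell$. Otherwise, the average $\bar x$ of the recorded points satisfies*

$$f(\bar x)\le\ell+\frac{2\Lambda\sqrt n\,(4\ln r+1)}{N^{3/2}}.$$

**Proof**
Since $u\in\Delta$, Step 4 never removes a point where $f\le\ell$. It removes the whole of $D$. If $K$ remains nonempty, the projection inequality shows that $|y|^2$ increases by at least $a^2$. As $|y|\le1$, Step 4 is performed at most $N+1$ times. This proves the first two assertions.

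Let us check that Step 5 does not increase $\Phi(S)$. By (9), we have $\|Z\|_\infty\le1/2$ on $D$. Lemma 3.1 then gives, at every point of $D$,

$$\Phi\big(S\pm(Y-\hat Y)\big)\le\Phi(S)+\langle\bar u,Z^2\rangle. \tag{10}$$

The optimality of $x$ implies $\langle u,\hat Y(x')-\hat Y(x)\rangle\ge0$. In Step 5, we also have $\langle u,Y(x')\rangle\le0$. The gradient inequality for $\Phi$ at $S+\hat Y(x)$, followed by (10), yields

$$\Phi(S+\hat Y(x))\le\Phi\big(S+\hat Y(x')-Y(x')\big)\le\Phi(S)+\langle\bar u,Z(x')^2\rangle. \tag{11}$$

Put $R:=Z(x)^2+Z(x')^2$. Since $0\preceq R\preceq e/2$, Lemma 3.1 gives

$$\Phi(S-R)\le\Phi(S)-\tfrac12\langle\bar u,R\rangle. \tag{12}$$

The new value of $S$ equals

$$\tfrac14\big(S+\hat Y(x)\big)+\tfrac14\big(S+Y(x)-\hat Y(x)\big)+\tfrac12(S-R).$$

By convexity and (10)–(12), $\Phi(S)$ does not increase. Thus $\lambda_1(S)\le\Phi(0)=\ln r$ throughout.

The vectors $\Pi(x-y)$ from the different executions of Step 5 are mutually orthogonal, and their norms are at most $a$. The same is true of the vectors $\Pi(x'-y)$. By (9), the sum of all the elements $R$ is at most $e/2$. We conclude that

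$$\frac{N\theta}4\,\big(f(\bar x)-\ell\big)\le\lambda_1(S)+\frac14\le\ln r+\frac14,$$

which is the announced bound. ■

**Proof of Theorem 2.2**
*Item 1.* Assumption (2) implies (1) for $Q_2=\Delta$, with $2\Lambda$ in place of $\Lambda$. The first and the last bounds therefore follow from Theorem 2.1.

The second bound is standard. The function $\mu\Phi((Ax-b)/\mu)$ approximates $f$ within $\mu\ln r$. By (3), its second derivative in the directions of $Q_1-Q_1$ is at most $\Lambda^2/\mu$. After $N$ steps, the Frank–Wolfe method minimizes it within $2\Lambda^2/(\mu N)$ [Jag13]. It suffices to take $\mu:=\epsilon/(2\ln r)$.

For the third bound, we start from the interval $[f(0)-\Lambda,f(0)]$, which contains $f^*$. Suppose that the current interval has length $L>\epsilon$. We test its midpoint by Algorithm 6.1, with

$$N:=\Big\lceil\big(8\Lambda\sqrt n\,(4\ln r+1)/L\big)^{2/3}\Big\rceil.$$

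Proposition 6.1 gives a new interval of length at most $3L/4$ that contains $f^*$. We always hold a feasible point whose value does not exceed the upper end of the interval. The costs of the successive tests are dominated by a geometric series, and their sum is at most $C(n\kappa^2\ln^2r)^{1/3}$.

*A reduction for the lower bounds.* Let $Q_2\subset E_2$ be centrally symmetric. Suppose that a known linear map $H:E_2\to\mathcal J$ satisfies

$$\lambda_1(Hy)=\max_{u\in Q_2}\langle y,u\rangle\qquad\text{for all }y\in E_2.$$

By symmetry, this number also equals $\|Hy\|_\infty$. The objective of Section 5.1 is then $\lambda_1(HAx-Hv_1)$. A call for $HA$ can be simulated by one call for $A$. Hence lower bounds pass from $Q_2$ to $\mathcal J$.

*Item 2.* We choose $T$ as in the proof of Theorem 2.1, under the additional restriction $T\le c\ln r/\ln\ln r$. The polytope $Q_2$ of Proposition 5.1 then has at most $r$ vertices. List them as $q_1,\dots,q_r$, with repetitions if necessary. For a Jordan frame $\{c_1,\dots,c_r\}$, the map

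$$Hy:=\sum_{i=1}^r\langle y,q_i\rangle c_i$$

has the required property, and $HA$ satisfies (2) with $\Lambda=6\rho$.

*Item 3.* Let $Q_2$ be the Euclidean unit ball of $E_2:=\mathbb R^n$. In a spin algebra, we take $Hy:=(0,y)$. For symmetric matrices, we take

$$Hy:=\begin{pmatrix}0&y^T\\y&0\end{pmatrix}.$$

In both cases, we complete $y$ with zeros if necessary.

Let $T\le n/(3600\ln n)$. We apply Lemma 5.2 with $m=n$, and we now use it on the side of the variable $x$:

$$Q_1:=\operatorname{conv}(P\cup-P)+\{x:|x|\le2\delta\sqrt T\}.$$

In the resisting oracle, the forms $\varphi_t$ are the scalar products with the vectors selected by the rule of that lemma. Thus $Vx=(\varphi_t(x))_{t\le T}$. The vectors $v_t\in E_2$ are chosen orthonormal. This is compatible with (4), since $2T\le n$. We then have $f(x)=|z(x)|$, and (6) gives $f(\hat x)\ge T^{-1/2}$.

By items 1 and 3 of Lemma 5.2, the equation $Vx=\mathbf 1_T$ has a solution in $Q_1$. Hence $f^*=0$.

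By items 1 and 2, for every $x\in Q_1$, the vector $Vx$ lies within distance $4\delta\sqrt T$ of the convex hull of the vectors $\pm\mathbf 1_j$. The difference operator in (5) has norm at most $2$, and it maps each $\mathbf 1_j$ to a vector of norm at most $\sqrt2$. Therefore $|Ax|\le\sqrt2+8\delta\sqrt T$ on $Q_1$, and $HA$ satisfies (2) with

$$\Lambda:=3+480\,T\sqrt{\ln n/n}.$$

At least $T$ calls are thus necessary whenever $\kappa>\Lambda\sqrt T$. For a sufficiently small $c$, all these conditions hold with

$$T:=\Big\lfloor c\min\big\{n/\ln n,\ \kappa^2,\ (n\kappa^2/\ln n)^{1/3}\big\}\Big\rfloor.\qquad■$$
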